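# The Cost of Certifying a Causal Parent: Limits of Linear Invariance Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor is certified as a causal parent when no set of other predictors is invariant across environments. Zhang, Mazumder and Taeb test this by minimizing a least-squares coefficient-and-risk score over the sets that exclude the predictor. We determine how large the population minimum must be for any uniformly valid test to detect it. For $m$ environments of $n\ge3$ sub-Gaussian observations and $p$ well-conditioned predictors, the minimax separation has order $\min\{1,p/(n\sqrt m)\}$. For sets of size at most $s$, under sparse eigenvalue bounds, it has order $(sL+s\sqrt{mL})/(nm)$ with $L=1+\log(p/s)$, provided $n\ge sL\min\{1,\sqrt{L/m}\}$. The lower bound uses Gaussian models with a single parent that is easy to estimate. The matching test controls false discoveries in finite samples. Assuming hardness of sparse PCA, and with dimension and sample size sufficiently large powers of $s$, we also exhibit a fixed model at which valid polynomial-time tests need a score nearly $s$ times larger than unrestricted tests need.

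## 1. Introduction

Data from several environments can separate the causes of a response from its other correlates. If the response is never intervened upon, its regression on its parents is the same in every environment. Peters et al. (2016) turned this into invariant causal prediction (ICP), which reports a variable only when every set omitting it fails a test of invariance. Martinet et al. (2022) recast the procedure as one hypothesis per variable: $H_{0,k}$ states that some invariant set omits $X_k$.

Zhang, Mazumder and Taeb (2026), henceforth ZMT, measure the non-invariance of a set $S$ by a score $\mathsf I(S)$ that compares least-squares coefficients and risks. They test $H_{0,k}$ by minimizing the empirical score over $S\not\ni k$ with a convex mixed-integer program (MIP), and they calibrate the minimum by a bootstrap. They prove asymptotic type-I error control at a fixed distribution, and report higher power than ICP in simulations.

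### 1.1 Gaps and our contributions

Two questions remain.

- **(Q1)** How much power can any valid test of $H_{0,k}$ have?
- **(Q2)** Is that power available in polynomial time, at least in benign models?

For (Q1), we find the minimax separation in terms of the population value of the ZMT program (Theorem 1). With no restriction on set size, it is $p/(n\sqrt m)$, capped at a constant. By comparison, when $m\ge p$, one prespecified set can be tested at separation $\sqrt p/(n\sqrt m)$. The search over subsets therefore has a statistical cost that no other score or calibration can remove. The lower bound (Theorem 3) hides an exactly invariant set among non-parents. The matching test (Theorem 4) needs only three observations per environment. It is again a convex MIP when a pooled Gram matrix is invertible.

For (Q2), we give one explicit model at which a valid test has power exactly when the minimum score exceeds the order $sL/(nm)$. In a parameter range where sparse PCA is as hard as planted clique, valid polynomial-time tests need $s^{2-o(1)}/(nm)$, and this exponent is sharp (Theorem 5). In the same model, the parent can be *estimated* from $O(\log p)$ observations.

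| Work | Error control | Separation rate | Lower bound |
|---|---|---|---|
| ICP | finite-sample (Gaussian) | none | none |
| ZMT | pointwise asymptotic | none | none |
| This paper | finite-sample (sub-Gaussian) | minimax | statistical, and conditionally computational |

Section 2 gives the setup and main theorem. Sections 3 and 4 present the lower and upper bounds, Section 5 treats computation, and Section 6 lists open cases. Proofs are in the appendices.

### 1.2 Other related literature

**Limits of invariance learning.** We know of no earlier separation rate for $H_{0,k}$. The closest statistical lower bounds are those of Goddard et al. (2022), for support recovery in two environments with known coefficients and noise law. Fan et al. (2024) give upper bounds for estimation under identifiability. Gu et al. (2025) prove that deciding whether a nontrivial invariant set exists is NP-hard in the worst case. Zhou et al. (2026) study estimation of invariant subspaces, with hardness under a black-box assumption. Our computational bound concerns power at one known distribution.

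**Composite nulls and certification.** Carpentier and Verzelen (2019) show how the size of a null hypothesis affects the rate for testing sparsity. Proving that certification is hard by quietly planting a solution is an idea used by Wang et al. (2016) and, with negatively spiked Wishart matrices, by Bandeira et al. (2020). Our second-moment calculation follows Berthet and Rigollet (2013). The new step is a causal model in which the spike creates an invariant set while every set fails without it.

**Debiased quadratic statistics.** Inner products of independent averages are a standard way to remove bias (Chen and Qin, 2010). De Bartolomeis et al. (2025) use them for an invariance loss. We add a one-sided truncation, which controls exponentially many sets even when $n$ is small.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1_T$ for the indicator vector of $T$, and
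$$N=nm,\qquad L=1+\log(p/s),\qquad \psi=\frac{sL+s\sqrt{mL}}{N}.$$
Throughout, $p\ge4$, $2\le s\le p$, $m\ge2$ and $n\ge3$. The level $\alpha\in(0,1/2)$ is fixed. So is a regularity constant $\kappa\ge\kappa_0$, where $\kappa_0\geq1$ is absolute. Positive constants $c,C$, and those in $\asymp$, depend only on $\alpha$, $\kappa$ and any stated tolerance $\eta$.

## 2. Setup: testing for causal parents from heterogeneous data

### 2.1 Model and invariance score

Each environment $e\in[m]$ supplies $n$ i.i.d. copies of $(X^e,Y^e)\in\mathbb R^{p+1}$, independently across environments. The causal model of ZMT is
$$Y^e=\beta^{\star\top}X^e+\varepsilon^e,\qquad \operatorname{supp}(\beta^\star)=S^\star,\qquad \varepsilon^e\perp X^e_{S^\star},\tag{1}$$
where the $\varepsilon^e$ are centered and have a common law.

Let $\phi^{e,S}=(\beta^{e,S},\nu^{e,S})$ collect the population least-squares coefficients and risk of $Y^e$ on $X^e_S$. The ZMT score, with their default weights, and its constrained minimum are
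$$\mathsf I(S)=\binom m2^{-1}\sum_{e<f}\|\phi^{e,S}-\phi^{f,S}\|^2,\qquad \Delta_k=\min_{S\not\ni k,\ |S|\le s}\mathsf I(S).$$
A set is *invariant* if its score is zero. The null hypothesis is $H_{0,k}:\Delta_k=0$. For $s=p$, this is the hypothesis of ZMT.

Put $V^e_S=(X^e_S,Y^e)$. Let $\mathcal P$ be the class of models such that, for all $e$, all $|S|\le s$ and all unit vectors $z$,
$$\mathbb E[X^e_SX_S^{e\top}]\succeq\kappa^{-1}I,\qquad \mathbb E\exp\{(z^\top V^e_S)^2/\kappa\}\le2.\tag{2}$$
Assumption 2 of ZMT and a bound on $\|\beta^\star\|$ imply (2) for some $\kappa$.

### 2.2 The minimax separation

**Definition 1.** A test is *valid* if it rejects with probability at most $\alpha$ at every $P\in\mathcal P$ with $\Delta_k=0$. The *minimax separation* $\delta^\star$ is the infimum of those $\delta$ for which some valid test has power at least $1-\alpha$ at every $P\in\mathcal P$ with $\Delta_k\ge\delta$.

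**Theorem 1.** *We have $c\min\{\psi,1/L\}\le\delta^\star\le C\min\{\psi,1\}$. Moreover:*

1. *If $s=p$, then $\delta^\star\asymp\min\{1,\ p/(n\sqrt m)\}$.*
2. *If $n\ge sL\min\{1,\sqrt{L/m}\}$, then $\delta^\star\asymp\psi$.*

The theorem is deduced from Theorems 3 and 4 in Appendix A. Up to a constant, the condition in part (2) is weaker than the condition $n\gtrsim s\log p$ under which ZMT analyze their estimator. The rate improves like $1/m$ until $m\approx L$, and like $1/\sqrt m$ afterwards.

Both bounds use ZMT's observation that the risk is linear in the coefficients once the normal equations hold. For $\phi=(\beta,\nu)$, define
$$b^e(S,\phi)=\mathbb E\big[V^e_S\,(Y^e-\beta^\top X^e_S)\big]-(0,\dots,0,\nu)^\top,\qquad \mathsf J(S,\phi)=\frac1m\sum_e\|b^e(S,\phi)\|^2.$$

**Lemma 2.** *Let $P\in\mathcal P$ and $|S|\le s$. Then $\|\phi^{e,S}\|\le2\kappa$ and $\|b^e(S,\phi)\|\asymp\|\phi^{e,S}-\phi\|$. Hence $\mathsf J(S,\phi)\ge c\,\mathsf I(S)$ for every $\phi$, and $\mathsf J(S,\bar\phi^S)\le C\,\mathsf I(S)$ for $\bar\phi^S=m^{-1}\sum_e\phi^{e,S}$.*

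### 2.3 Comparison to pointwise validity

Definition 1 asks for more than error control at each fixed distribution. The difference matters for the ZMT bootstrap.

**Example 1.** Consider their MIP-test-2 with risk weight $\rho=1$. Its candidate collection is taken to be the $\bar M$ best-scoring sets on an independent sample of equal size. Fix $p>\bar M$ and a sufficiently small $\beta_\circ>0$. Let all covariates and $\varepsilon^e$ be independent, with $X^e_p,\varepsilon^e\sim\mathcal N(0,1)$ and
$$X^e_j\sim\mathcal N\Big(0,\ 1+\frac{(-1)^e}{\beta_\circ^2\sqrt{2n}}\Big)\quad(j<p),\qquad Y^e=\beta_\circ\sum_{j<p}X^e_j+\varepsilon^e.$$
As $n\to\infty$ and then $m\to\infty$, the test declares the pure noise variable $X_p$ a parent with probability tending to one (Appendix A).

This does not contradict ZMT's theorem, because the distribution moves with $n$. It shows that their guarantee for this procedure cannot be made uniform.

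## 3. Lower bound: hiding an invariant set

Set
$$r=\lfloor\min\{s/2,(p-1)/3\}\rfloor,\qquad K=\lfloor(p-1)/r\rfloor-1,\qquad d=rK.$$
Then $r\ge s/8$, $K\ge2$ and $p/s\le K+2$, so that $L\le4\log K$.

The covariates are $X_k$, two blocks $Z\in\mathbb R^r$ and $U\in\mathbb R^d$, and a block $X_0$ of independent standard normal variables filling the remaining coordinates. The parameters are:

- numbers $\theta,\tau\ge0$ with $\theta+\tau^2r\le1/4$;
- matrices $G^e\in\mathbb R^{d\times r}$;
- an orthogonal projection $Q$ on $\mathbb R^d$ with $Q\mathbf 1=0$.

Let $(v_e,\theta_e)=(1,\theta)$ for odd $e$ and $(v_e,\theta_e)=(2,0)$ for even $e$. In environment $e$,
$$\begin{aligned}U&=r^{-1/2}F\,\mathbf 1+\tau v_e^{-1/2}QG^eZ+\xi,\\ X_k&=(1+1/v_e)F+r^{-1/2}\mathbf 1^\top Z+\zeta,\\ Y&=X_k+\varepsilon.\end{aligned}\tag{3}$$
Here $F\sim\mathcal N(0,v_e)$ is unobserved, $Z\sim\mathcal N(0,v_eI)$, $\xi\sim\mathcal N(0,I-(\theta_e+\tau^2r)Q)$, $\zeta\sim\mathcal N(0,2-1/v_e)$ and $\varepsilon\sim\mathcal N(0,1)$. These variables and $X_0$ are mutually independent.

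**Alternatives.** Take $Q=\Pi:=I-\mathbf 1\mathbf 1^\top/d$. Without the perturbations $\theta$ and $\tau$, the block $Z$ together with any $r$ coordinates of $U$ would be invariant. The perturbations serve to break all of these sets. We write $P_\theta$ for the alternative with $\tau=0$.

**Nulls.** For $T\subseteq[d]$ with $|T|=r$, take
$$Q=Q_T:=\Pi-u_Tu_T^\top,\qquad u_T=\Pi\mathbf 1_T/\|\Pi\mathbf 1_T\|.$$
This removes the perturbation in one direction. Since $Q_T\mathbf 1_T=0$,
$$Y-r^{-1/2}(\mathbf 1^\top Z+\mathbf 1_T^\top U)=F/v_e-r^{-1/2}\mathbf 1_T^\top\xi+\zeta+\varepsilon.\tag{4}$$
The right side is $\mathcal N(0,4)$ in every environment and is uncorrelated with $Z$. Its covariance with $U$ is $r^{-1/2}(\mathbf 1-\mathbf 1_T)$, which vanishes on $T$. So the distribution satisfies (1) with parent set $(Z,U_T)$, which has size $2r\le s$ and omits $k$.

**Theorem 3.** *Fix $\eta>0$.*

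1. *There is $\theta$ with $\Delta_k(P_\theta)\ge c\min\{sL/N,1\}$ such that $P_\theta\in\mathcal P$ and every valid test has power at most $\alpha+\eta$ at $P_\theta$.*
2. *For every valid test, some $P\in\mathcal P$ of the form (3) has $\Delta_k\ge c\min\{\psi,1/L\}$, and the power at $P$ is at most $\alpha+\eta$.*

*Both parts hold even if validity is required only at Gaussian models in $\mathcal P$ satisfying (1) with $k\notin S^\star$ and $|S^\star|\le s$.*

See Appendix B for the proof. Because the nulls are Gaussian, the bound also covers tests of full distributional invariance.

The alternatives have $S^\star=\{k\}$ and no descendants of $Y$. Regression on $X_k$ has risk $1$, while regression on any other covariate has risk at least $2$. Choosing the best single predictor therefore finds the parent once $N\ge C\log p$. The whole difficulty lies in excluding other explanations.

## 4. Upper bound: an optimal test

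Take three disjoint subsamples of size $\ell=\lfloor n/3\rfloor$ from each environment, and set $\lambda=c_0\min\{1,\sqrt{L/m}\}$. For each $|S|\le s$, proceed as follows.

1. Pool the first subsamples. Compute the least-squares coefficients and mean squared residual of $Y$ on $X_S$, and call the pair $\hat\phi^S$. If the Gram matrix is singular or $\|\hat\phi^S\|>3\kappa$, set $D(S)=\infty$ and stop.
2. Let $a_e$ and $a_e'$ be the empirical versions of $b^e(S,\hat\phi^S)$ on the second and third subsamples.
3. Set $W_e=\ell\langle a_e,a'_e\rangle$ and $D(S)=\sum_e\max\{W_e,-1/\lambda\}$.

Reject $H_{0,k}$ for every $k$ in
$$\widehat S=\Big\{k:\ \min_{S\not\ni k,\ |S|\le s}D(S)>C_0N\psi\Big\}.$$

**Theorem 4.** *There are constants $c_0,C_0,c,C$ such that the following hold whenever $\psi\le c$ and $P\in\mathcal P$.*

1. *For each invariant set $S$ with $|S|\le s$, we have $\mathbb P(\widehat S\subseteq S)\ge1-\alpha$.*
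2. *With probability at least $1-\alpha$, the set $\widehat S$ contains every $k$ with $\Delta_k\ge C\psi$.*

See Appendix C for the proof. Under (1) with $|S^\star|\le s$, part (1) gives familywise error control. As in ICP, no Bonferroni correction is needed.

**Remark 1.** For one prespecified set, the same proof with $\lambda=c_0/\sqrt{sm}$ and no union bound gives separation $(s+\sqrt{sm})/N$. When $s=p\le m$, this is smaller than $\psi$ by a factor of order $\sqrt p$.

**Remark 2 (a convex MIP).** Let $\widehat\Sigma$ and $\hat c$ be the pooled first-subsample averages of $XX^\top$ and $XY$, and suppose $\widehat\Sigma\succ0$. As in ZMT, binary indicators impose $\beta_j=0$ off $S$ and $(\widehat\Sigma\beta-\hat c)_j=0$ on $S$. Then $\nu$ is affine in $\beta$.

Stack all $p+1$ coordinates of all the $a_e,a'_e$ into an affine map $A(\beta)$. Use the same indicators to make a variable $z$ equal $A(\beta)$ on the selected and response coordinates, and zero elsewhere. Each $W_e$ is a quadratic form in $z$. The function
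$$q=z^\top(z-A(\beta))+M\beta^\top(\widehat\Sigma\beta-\hat c)$$
vanishes at every feasible point and is strongly convex for large $M$. Following Hammer and Rubin (1970), replace $W_e$ by $W_e+M'q$ with $M'$ large. Minimizing $D(S)$ is then a convex quadratically constrained MIP.

## 5. Polynomial-time tests

In the *sparse PCA problem*, one observes $N_1$ independent vectors drawn either from $\mathcal N(0,I_d)$ or from $\mathcal N(0,I_d+\vartheta\mathbf 1_T\mathbf 1_T^\top/r)$, where $T$ is a uniformly random $r$-subset.

**Assumption 1.** Fix any $\eta>0$. Let $r\to\infty$ with $d$ and $N_1$ polynomially bounded in $r$, and
$$d\ge r^{2+\eta},\qquad N_1\ge r^{6+\eta},\qquad N_1\vartheta^2\le r^{2-\eta}.$$
Then every randomized polynomial-time algorithm distinguishes the two cases with advantage $o(1)$.

Brennan and Bresler (2019, Theorem 1.1 and Corollary 5.1) derive this hardness from the planted clique conjecture. As is usual in such reductions, algorithms may sample Gaussian variables.

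**Theorem 5.** *For $0<\theta\le1/4$, we have $\Delta_k(P_\theta)\asymp\theta^2$. Moreover:*

1. *Suppose Assumption 1 holds, and fix $\eta>0$. Let $s\to\infty$ with $p,N$ polynomially bounded in $s$, $p\ge s^{2+\eta}$ and $N\ge s^{6+\eta}$. If $N\theta^2\le s^{2-\eta}$, every valid polynomial-time test has power at most $\alpha+o(1)$ at $P_\theta$.*
2. *If $N\theta^2\ge Cs^2\log p$, some valid polynomial-time test, tailored to $P_\theta$, has power at least $1-\alpha$ there.*

See Appendix D for the proof. Without a time limit, Theorems 3 and 4 place the threshold at $N\theta^2\asymp sL$. In the range of part (1), a fast heuristic such as coordinate descent must therefore lose either validity or power. The same applies to a MIP solver stopped after polynomial time.

## 6. Discussion

For unrestricted sets and equal sample sizes, Theorem 1 determines the separation up to constants. Two logarithmic questions remain for $s\ll p$. First, our bounds need not match when $1/L<\psi<1$. Second, our examples have bounded sparse eigenvalues, but their full covariance has an eigenvalue of order $p/s$. We do not know whether the factors of $L$ persist under a global eigenvalue bound. On the practical side, our threshold depends on $\kappa$ and its constants are not optimized, so a data-driven calibration with uniform validity would be useful.

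## References

- Bandeira, A., Kunisky, D. and Wein, A. (2020). Computational hardness of certifying bounds on constrained PCA problems. *ITCS*.
- Berend, D. and Kontorovich, A. (2013). On the concentration of the missing mass. *Electron. Commun. Probab.* 18.
- Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Ann. Statist.* 41.
- Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. arXiv:1902.07380.
- Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* 47.
- Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
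- De Bartolomeis, P., Kostin, J., Abad, J., Wang, Y. and Yang, F. (2025). Doubly robust identification of treatment effects from multiple environments. arXiv:2503.14459.
- Fan, J., Fang, C., Gu, Y. and Zhang, T. (2024). Environment invariant linear least squares. *Ann. Statist.* 52.
- Goddard, A., Xiang, Y. and Soloveychik, I. (2022). Lower bounds on the error probability for invariant causal prediction. arXiv:2206.14362.
- Gu, Y., Fang, C., Xu, Y., Guo, Z. and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.
- Hammer, P. and Rubin, A. (1970). Some remarks on quadratic programming with 0-1 variables. *RAIRO* 4.
- Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. *UAI*.
- Martinet, G., Strzalkowski, A. and Engelhardt, B. (2022). Variance minimization in the Wasserstein space for invariant causal prediction. *AISTATS*.
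- Peters, J., Bühlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction: identification and confidence intervals. *J. R. Stat. Soc. B* 78.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, T., Berthet, Q. and Plan, Y. (2016). Average-case hardness of RIP certification. *NeurIPS*.
- Zhang, X., Mazumder, R. and Taeb, A. (2026). Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942.
- Zhou, Y., Li, B., Hu, H.-M., Wang, H., Zhang, X. and Zhang, R. (2026). Is spurious correlation removal always learnable? arXiv:2606.12930.

## Appendix A. Proofs of results in Section 2

### A.1 Preliminary results

We use four standard facts.

**(F1)** There are at most $\exp(sL)$ subsets of $[p]$ of size at most $s$.

**(F2)** The largest singular value of an $i\times j$ standard Gaussian matrix is at most $\sqrt i+\sqrt j+\sqrt{2u}$ with probability at least $1-\exp(-u)$. If $i\ge j$, the smallest is at least $\sqrt i-\sqrt j-\sqrt{2u}$ with the same probability (Davidson and Szarek, 2001).

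**(F3)** Products of sub-Gaussian variables are sub-exponential. An average $\bar x$ of $\ell$ independent centered variables with bounded sub-exponential norms satisfies $\mathbb E\exp(t\bar x)\le\exp(Ct^2/\ell)$ for $|t|\le c\ell$. Hence $|\bar x|\le C(\sqrt{u/\ell}+u/\ell)$ with probability at least $1-2\exp(-u)$. Norms of vectors and symmetric matrices in dimension $j$ are determined within a factor of $2$ by a net of $9^j$ unit vectors (Vershynin, 2018, Chapters 2 and 4).

**(F4)** If $B$ is Bernoulli with mean $\pi\le1/2$, then
$$\log\mathbb E\exp\{t(B-\pi)\}\le\frac{(1-2\pi)\,t^2}{4\log((1-\pi)/\pi)}\le\frac{t^2}{4\log(1/\pi)}.$$
The first inequality, read by continuity at $\pi=1/2$, is due to Kearns and Saul (1998); see Berend and Kontorovich (2013) for a proof. The second follows from $-\log(1-\pi)\le2\pi\log2$.

### A.2 Proof of Lemma 2

By (2), $\|\mathbb E[V^e_SV_S^{e\top}]\|\le\kappa$. Write $\Sigma=\mathbb E[X^e_SX_S^{e\top}]$ and $\gamma=\mathbb E[X^e_SY^e]$. The identity $\beta^{e,S\top}\Sigma\beta^{e,S}+\nu^{e,S}=\mathbb E(Y^e)^2$ gives $\|\beta^{e,S}\|\le\kappa$ and $\nu^{e,S}\le\kappa$. The normal equations give
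$$b^e(S,\phi)=\begin{pmatrix}\Sigma&0\\ \gamma^\top&1\end{pmatrix}(\phi^{e,S}-\phi).\tag{5}$$
This matrix and its inverse have bounded norm. The remaining claims follow from
$$\mathsf I(S)=\frac2{m-1}\sum_e\|\phi^{e,S}-\bar\phi^S\|^2.\qquad\square$$

### A.3 Proof of Theorem 1

Lemma 2 gives $\Delta_k\le16\kappa^2$, so $\delta^\star\le C$. Theorem 4 gives $\delta^\star\le C\psi$ when $\psi\le c$. Together these prove the upper bound. Theorem 3(2) with $\eta<1-2\alpha$ proves the lower bound. Part (1) is the case $L=1$.

For part (2), if $m\ge L$, the hypothesis gives $\psi\le2s\sqrt{L/m}/n\le2/L$, so the two bounds match. If $m<L$, then $\psi\le2sL/N\le2$, and Theorem 3(1) applies. $\square$

### A.4 Details of Example 1

Let $S\subseteq[p-1]$ omit $i$ parents, and put $\nu_i=1+i\beta_\circ^2$. Then $\beta^{e,S}=\beta_\circ\mathbf 1$ and $\nu^{e,S}=\nu_i+(-1)^ei/\sqrt{2n}$. Write $\hat\phi^{e,S}$ for the empirical version of $\phi^{e,S}$.

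As $n\to\infty$, the vectors $\sqrt n\{\hat\phi^{e,S}-(\beta_\circ\mathbf 1,\nu_i)\}$ converge to independent Gaussians. Their means are $(0,(-1)^ei/\sqrt2)$, and their covariance is $\operatorname{diag}(\nu_iI,2\nu_i^2)$, with trace $t_i=(p-1-i)\nu_i+2\nu_i^2$. The multiplier bootstrap versions have the same limiting covariance and mean zero.

Now let $m\to\infty$. By the law of large numbers, the empirical score satisfies $N\widehat{\mathsf I}(S)/(2m)\to t_i+i^2/2$ in probability, while its bootstrap version tends to $t_i$.

As $\beta_\circ\to0$, we have $t_i\to p+1-i$. So for small $\beta_\circ$, the quantity $t_i+i^2/2$ is uniquely minimized at $i=1$. There are $p-1\ge\bar M$ such sets, so with probability tending to one every candidate has $i=1$. After division by $2m$, the bootstrap threshold tends to $t_1$ and the test statistic tends to $t_1+1/2$. $\square$

## Appendix B. Proofs of results in Section 3

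### B.1 Intermediate results

**Lemma 6.** *Suppose that, for some $\eta\le1$,*
$$\tau\|G^{e\top}Qz\|\le\eta\|z\|\quad\text{for all $e$ and all $s$-sparse }z\in\mathbb R^d.\tag{6}$$
*Then (3) satisfies (2) with an absolute constant $\kappa_0$. If also $\tau^2r\le\eta$, then for $|S|\le s$ the matrix $\mathbb E[V^e_SV_S^{e\top}]$ is within $C\eta$ of its value at $\tau=0$, with $C$ absolute.*

*Proof.* Take $z=(z_k,z_Z,z_U,z_0,z_Y)$ with $z_U$ being $s$-sparse, and put $\bar z=z_k+z_Y$. Then $z^\top(X,Y)$ is the following sum of independent terms:
$$\begin{aligned}&z_Y\varepsilon+\bar z\zeta+z_U^\top\xi+z_0^\top X_0+\big(z_Z+\bar zr^{-1/2}\mathbf 1+\tau v_e^{-1/2}G^{e\top}Qz_U\big)^\top Z\\&\qquad+\big(\bar z(1+1/v_e)+r^{-1/2}\mathbf 1^\top z_U\big)F.\end{aligned}$$
Since $|\mathbf 1^\top z_U|\le\sqrt{8r}\|z_U\|$, the variance is at most $C\|z\|^2$. The first five terms control $z_Y,z_k,z_U,z_0,z_Z$ in turn, so the variance is at least $c\|z\|^2$. Gaussianity now gives (2). Setting $\tau=0$ changes the variance by at most $(C\eta+\tau^2r)\|z\|^2$. $\square$

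The next lemma shows that a nearly invariant set must resemble $(Z,U_T)$. Coefficient vectors are padded with zeros and split into blocks $\beta_Z,\beta_U,\beta_0$.

**Lemma 7.** *There are absolute constants $t_0,C>0$ with the following property under $P_\theta$, for $0\le\theta\le1/4$. Let $k\notin S$, $\|\phi\|\le2\kappa_0$ and $t:=\max_{e=1,2}\|b^e(S,\phi)\|\le t_0$. Then $S$ contains at least $r/2$ coordinates of $Z$, $\|\Pi\beta_U\|^2\ge1/4$, and $\theta\le Ct$.*

*Proof.* Put $R=Y-\beta^\top X$, $x=1-r^{-1/2}\mathbf 1^\top\beta_U$ and $y=r^{-1/2}\mathbf 1-\beta_Z$. Then
$$R=(x+1/v_e)F+y^\top Z-\beta_U^\top\xi-\beta_0^\top X_0+\zeta+\varepsilon,$$
so in environment $e$,
$$\mathbb ER^2=v_e(x^2+\|y\|^2)-\theta_e\|\Pi\beta_U\|^2+2x+\|\beta_U\|^2+\|\beta_0\|^2+3.$$
We also have $\mathbb ER^2=\nu+(-\beta,1)^\top b^e(S,\phi)$. Subtracting environment 1 from environment 2 gives
$$x^2+\|y\|^2+\theta\|\Pi\beta_U\|^2\le Ct.\tag{7}$$
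Each omitted coordinate of $Z$ contributes $1/r$ to $\|y\|^2$, which proves the first claim.

In environment 2, the quantity $\mathbb E[R\,\beta_U^\top U]=(1-x)(1+2x)-\|\beta_U\|^2$ is at most $Ct$ in absolute value. Since $|x|\le C\sqrt t$ by (7),
$$\|\Pi\beta_U\|^2=\|\beta_U\|^2-(1-x)^2/K\ge1-1/K-C\sqrt t\ge1/4.$$
Substituting this into (7) gives $\theta\le Ct$. $\square$

**Lemma 8.** *We have $P_\theta\in\mathcal P$ and $\Delta_k(P_\theta)\asymp\theta^2$.*

*Proof.* Membership follows from Lemma 6. For $S\not\ni k$ with $|S|\le s$, Lemma 7 at $\phi=\bar\phi^S$ gives $t\ge\min\{t_0,\theta/C\}\ge c\theta$. Each parity accounts for at least a third of the environments, so $\mathsf J(S,\bar\phi^S)\ge c\theta^2$. Lemma 2 gives the lower bound.

For the upper bound, take $S=(Z,U_T)$ and $\phi=(r^{-1/2}\mathbf 1,4)$. The residual is again (4). The only nonzero block of $b^e$ is $\theta_er^{-1/2}(\Pi\mathbf 1_T)_T$, whose norm is at most $\theta$. $\square$

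We now randomize. Give the $G^e$ independent standard normal entries. Split $[d]$ into $r$ blocks of size $K$, and form $T$ by picking one element uniformly and independently from each block. Let $\mathbb P_1$ be the law of the sample with $Q=\Pi$, averaged over $G$. Let $\mathbb P_0$ be its law with $Q=Q_T$, averaged over $G$ and $T$.

Let $\mathcal D$ consist of the whole sample except the components $\Pi U$. Writing $\mathbf Z^e\in\mathbb R^{n\times r}$ for the sample of $Z$, put
$$H_e=\tau^2\big(\mathbf Z^e\mathbf Z^{e\top}/v_e-rI_n\big)-\theta_eI_n,\qquad A=\sum_e\|H_e\|_F^2.$$

**Lemma 9.** *The law of $\mathcal D$ is the same under $\mathbb P_0$ and $\mathbb P_1$. If $\max_e\|H_e\|\le1/3$ and $9A<r\log K$, then*
$$1+\chi^2\big(\mathbb P_0(\cdot\mid\mathcal D)\,\big\|\,\mathbb P_1(\cdot\mid\mathcal D)\big)\le\Big(1-\frac{9A}{r\log K}\Big)^{-1/2}.$$

*Proof.* Because $Q=\Pi Q\Pi$, the vector $(I-\Pi)\xi$ has law $\mathcal N(0,I-\Pi)$ and is independent of $\Pi\xi$. So the law of $\mathcal D$ involves neither $G$ nor $Q$.

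Condition on $\mathcal D$ and $T$, and integrate out $G$. The $n$ observations of $\Pi U$ in environment $e$ are then jointly centered Gaussian with covariance $I_n\otimes\Pi+H_e\otimes Q$. Different environments are independent.

Diagonalize each $H_e$ and rescale. Each eigenvalue $h$ yields an independent vector in $\mathbf 1^\perp$. Its law is $\mathcal N(0,I)$ when $Q=\Pi$, and $\mathcal N(0,I-\omega u_Tu_T^\top)$ when $Q=Q_T$, where $\omega=h/(1+h)$. Note that $|\omega|\le3|h|/2\le1/2$.

Let $T'$ be an independent copy of $T$, and put $O=\langle u_T,u_{T'}\rangle$. By Gaussian integration, the likelihood ratios of one such vector for $T$ and $T'$ have inner product $(1-\omega^2O^2)^{-1/2}\le\exp(\omega^2O^2)$. Multiplying over all eigenvalues gives
$$1+\chi^2\le\mathbb E\exp(9AO^2/4).$$

Now $O=(|T\cap T'|/r-1/K)/(1-1/K)$, and $|T\cap T'|$ is binomial with parameters $(r,1/K)$. By (F4), $\mathbb E\exp(tO)\le\exp\{t^2/(r\log K)\}$. With an independent standard normal $g$,
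$$\mathbb E\exp(9AO^2/4)=\mathbb E\exp\big(\sqrt{9A/2}\,gO\big)\le\mathbb E\exp\Big(\frac{9Ag^2}{2r\log K}\Big),$$
and the last expectation equals the stated bound. $\square$

### B.2 Proof of Theorem 3

We may assume that $\eta$ is below a small absolute constant.

***Step I: part (1).*** Take $\tau=0$ and $\theta^2=c_1\min\{sL/N,1\}$. Then $\|H_e\|\le\theta$ and $A\le N\theta^2\le32c_1r\log K$. For small $c_1$, Lemma 9 bounds the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ by $\eta$.

By (4) and Lemma 6, $\mathbb P_0$ is a mixture of nulls of the kind named in the theorem. So the power at $P_\theta$ is at most $\alpha+\eta$. Lemma 8 gives the bound on $\Delta_k$.

This also proves part (2) when $m\le C_1L$, for any fixed $C_1$. From now on, assume $m>C_1L$ with $C_1$ large.

***Step II: indistinguishability.*** Take $\theta=0$ and
$$\tau^2=c_2\min\Big\{\frac1n\sqrt{\frac Lm},\ \frac1{sL}\Big\}.$$
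Then $\tau^2n\le c_2$ and $\tau^2sL\le c_2$. The inequality $\min\{a,b\}\le a^{2/3}b^{1/3}$ gives $\tau^2\le c_2m^{-1/3}$. Hence $\tau^2\{n+sL+\log(m/\eta)\}$ is as small as we wish once $c_2$ is small.

By (F1), (F2) and union bounds, each of the following then has probability at least $1-\eta$:

- condition (6), for any fixed $Q$;
- the bound $\max_e\|H_e\|\le1/3$.

Moreover,
$$\mathbb EA=m\tau^4rn(n+1)\le2c_2^2rL\le8c_2^2r\log K.$$
For small $c_2$, Markov's inequality and Lemma 9 bound the total variation distance by $3\eta$.

A valid test rejects with probability at most $\alpha+\eta$ under $\mathbb P_0$, since every component satisfying (6) is a null in $\mathcal P$. Its power averaged over $G$ is therefore at most $\alpha+4\eta$.

***Step III: every set has a large score.*** Fix $S$ with $|S|\le s$ whose set $B$ of $Z$-coordinates has $|B|\ge r/2$. Let $\bar G$ be the average of $G^e$ over odd $e$. The quadratic form
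$$z\mapsto\sum_{e\text{ odd}}\big\|\big((G^e-\bar G)^\top z\big)_B\big\|^2$$
has the law of $z\mapsto\|\mathbf Gz\|^2$, where $\mathbf G$ is standard Gaussian with $(\lceil m/2\rceil-1)|B|\ge mr/8$ rows.

The vectors $\Pi\beta_U$ with $\operatorname{supp}\beta\subseteq S$ form a space of dimension at most $s$. Apply (F2) on this space with $u=sL+\log(1/\eta)$, and take a union bound over $S$. For large $C_1$, with probability at least $1-\eta$,
$$\sum_{e\text{ odd}}\big\|\big((G^e-\bar G)^\top\Pi\beta_U\big)_B\big\|^2\ge\frac{mr}{16}\|\Pi\beta_U\|^2\quad\text{for all such }S,\beta.\tag{8}$$

Suppose (8) holds, and (6) holds with $Q=\Pi$. Let $S\not\ni k$ with $|S|\le s$, and put $\phi=\bar\phi^S$.

If $\mathsf J(S,\phi)\le t_0^2/12$, then some odd and some even environment have $\|b^e\|\le t_0/2$. By Lemma 6, the corresponding vectors at $\tau=0$ have norm at most $t_0/2+C\eta\le t_0$. Lemma 7 then gives $|B|\ge r/2$ and $\|\Pi\beta_U\|^2\ge1/4$.

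For odd $e$, the $B$-block of $b^e(S,\phi)$ is
$$(r^{-1/2}\mathbf 1-\beta_Z)_B-\tau\,(G^{e\top}\Pi\beta_U)_B.$$
The first term does not depend on $e$, and centering can only reduce a sum of squares. Thus (8) yields $\mathsf J(S,\phi)\ge\tau^2r/64$.

In all cases, therefore, $\mathsf J(S,\bar\phi^S)\ge\min\{t_0^2/12,\tau^2r/64\}$. By Lemma 2,
$$\Delta_k\ge c\tau^2r\ge c\min\{\psi,1/L\}.$$
The matrices $G$ satisfying (6) and (8) have probability at least $1-2\eta$. By Step II, the power at one of them is at most $\alpha+6\eta$. Rescaling $\eta$ finishes the proof. $\square$

## Appendix C. Proofs of results in Section 4

### C.1 A lower-tail bound

**Lemma 10.** *Fix $P\in\mathcal P$, an environment $e$, a set $|S|\le s$ and $\|\phi\|\le3\kappa$. Let $a,a'$ be independent empirical versions of $b=b^e(S,\phi)$, each based on $\ell$ observations. Put $W=\ell\langle a,a'\rangle$ and $\mu=\ell\|b\|^2$. Then $\mathbb EW=\mu$ and $\operatorname{Var}W\le C(\mu+s)$. If $0<\lambda\le c$ and $\lambda s\le\ell$, then*
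$$\mathbb E\exp\big(-\lambda\max\{W,-1/\lambda\}\big)\le\exp\big(-\lambda\mu/2+C\lambda^2s\big).$$

*Proof.* Put $w=(-\beta,1)$ and $\tilde a=a-b$. Every unit projection of $V_S(V_S^\top w)$ has bounded sub-exponential norm. So $\|b\|\le C$, and the covariance $\Lambda$ of this vector has $\|\Lambda\|\le C$. The moment claims follow from independence and $\operatorname{Var}W=2\ell b^\top\Lambda b+\operatorname{tr}\Lambda^2$. By (F3),
$$\mathbb E\exp\langle z,\tilde a\rangle\le\exp(C\|z\|^2/\ell)\qquad\text{for }\|z\|\le c\ell.\tag{9}$$

***Step I.*** We claim that, for all $u\ge0$,
$$\mathbb P\{\ell\|\tilde a\|^2>g(u)\}\le\exp(-u),\qquad g(u)=C(s+u)(1+u/\ell).\tag{10}$$
If $\ell\ge s$, then (F3) and a net give $\|\tilde a\|\le C\{\sqrt{(s+u)/\ell}+(s+u)/\ell\}$ with the required probability, which implies (10).

If $\ell<s$, let $\mathbf V$ be the sample matrix of $V_S$. By (2) and Markov's inequality, $\mathbb P\{\|\mathbf Vz\|^2>\kappa(\ell+u)\}\le\exp(-u)$ for each unit vector $z$. So with the required probability, $\|\mathbf Vw\|^2\le C(\ell+u)$ and, by a net, $\|\mathbf V\|^2\le C(s+u)$. Now (10) follows from $\|\tilde a\|\le\|\mathbf V\|\|\mathbf Vw\|/\ell+C$.

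***Step II.*** Put $u_0=\ell/\sqrt\lambda$ and $\Omega=\{\ell\|\tilde a\|^2\le g(u_0)\}$. Since $s/\ell\le1/\lambda$, we have $\lambda^2\|a\|^2\le C\sqrt\lambda$ on $\Omega$. We may therefore apply (9) to $a'$ with $z=-\lambda\ell a$. On $\Omega$, this gives
$$\mathbb E[\exp(-\lambda W)\mid a]\le\exp\big\{-\lambda\mu+C\lambda^2\mu-\lambda\ell\langle\tilde a,b\rangle+C\lambda^2\ell\|\tilde a\|^2\big\}.$$
By Cauchy–Schwarz and (9), for small $\lambda$,
$$\mathbb E[\exp(-\lambda W);\Omega]\le\exp(-\lambda\mu/2)\ \mathbb E\big[\exp(C'\lambda^2\ell\|\tilde a\|^2);\Omega\big]^{1/2}.$$

Let $f=C'\lambda^2g$. Then $f(0)\le C\lambda^2s$. On $[0,u_0]$ we have both $f'(u)\le C\lambda\le1/2$ and $f'(u)\le C\lambda^2s(1+u)$. Integrating the tail bound (10), the last expectation is at most
$$\exp\{f(0)\}+\int_0^{u_0}f'(u)\exp\{f(u)-u\}\,du\le\exp\{f(0)\}\,(1+C\lambda^2s)\le\exp(C\lambda^2s).$$

***Step III.*** Truncation bounds the integrand by $\exp(1)$, so the complement of $\Omega$ contributes at most $\exp(1-u_0)$. For small $\lambda$, we have $u_0/2\ge\lambda\mu$, because $\mu\le C\ell$. Also $\exp(-u_0/2)\le C\lambda^2$. This contribution is thus at most $C\lambda^2\exp(-\lambda\mu)$. Adding it to the bound from Step II proves the lemma. $\square$

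### C.2 Proof of Theorem 4

We have $\ell\ge n/5$. For small $c_0$ and $\psi\le1$, the definition of $\lambda$ gives
$$\lambda s\le\ell,\qquad \lambda ms\le N\psi,\qquad \lambda N\psi\ge c_0sL.\tag{11}$$
Write $\mu_e=\ell\|b^e(S,\hat\phi^S)\|^2$. Given the first subsamples, the $W_e$ are independent with means $\mu_e$.

***Step I: error control.*** Let $S$ be invariant, with common value $\phi=\phi^{e,S}$. Since $s/N\le\psi\le c$, (F3) shows that the pooled second-moment matrix of $V_S$ is within $1/(2\kappa)$ of its expectation, with probability at least $1-\alpha/4$.

The pooled empirical version of $b^e(S,\phi)$ is centered and has expected squared norm at most $Cs/N$. The empirical form of (5) and Markov's inequality therefore give
$$\|\hat\phi^S-\phi\|^2\le Cs/N\le1$$
with probability at least $1-\alpha/2$.

On this event, $\|\hat\phi^S\|\le3\kappa$. Lemma 2 gives $\mu_e\le Cs/m$, and Lemma 10 gives $\operatorname{Var}W_e\le Cs$. Because $\mu_e\ge0$ and $x-1/\lambda\le\lambda x^2/4$ for all $x$,
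$$D(S)\le\sum_e\mu_e+\sum_e(W_e-\mu_e)+\frac\lambda4\sum_e(W_e-\mu_e)^2.$$
By the Chebyshev and Markov inequalities and (11),
$$D(S)\le C\big(s+\sqrt{ms}+\lambda ms\big)\le C_0N\psi$$
with conditional probability at least $1-\alpha/2$. In that case no $k\notin S$ belongs to $\widehat S$.

***Step II: power.*** Let $|S|\le s$ and $\mathsf I(S)\ge C_2\psi$. Condition on the first subsamples. We may assume that $D(S)$ was not set to infinity. Whatever the value of $\hat\phi^S$, Lemma 2 gives
$$\sum_e\mu_e=\ell m\,\mathsf J(S,\hat\phi^S)\ge cC_2N\psi.$$
By Chernoff's bound, Lemma 10 and (11),
$$\mathbb P\{D(S)\le C_0N\psi\}\le\exp\big\{-(cC_2/2-C_0-C)\,\lambda N\psi\big\}\le\alpha\exp(-sL)$$
for large $C_2$. By (F1), with probability at least $1-\alpha$, all such sets have $D(S)>C_0N\psi$. On this event, every $k$ with $\Delta_k\ge C_2\psi$ lies in $\widehat S$. $\square$

## Appendix D. Proofs of results in Section 5

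Lemma 8 gives $\Delta_k(P_\theta)\asymp\theta^2$. It remains to prove the two parts of Theorem 5.

***Part (1).*** Take a sparse PCA instance with the $r$ and $d$ of Section 3, and with
$$N_1=n\lceil m/2\rceil,\qquad \vartheta=\frac{\theta}{(1-\theta)(1-1/K)}\le3\theta.$$
Transform each observation $x$ into $\xi=\sqrt{1-\theta}\,\Pi x+(I-\Pi)x'$, where $x'$ is a fresh standard normal vector. Without a spike, $\xi\sim\mathcal N(0,I-\theta\Pi)$. With a spike on $T$, $\xi\sim\mathcal N(0,I-\theta Q_T)$.

Use these vectors as the noise $\xi$ in the odd environments of (3) with $\tau=0$, and simulate everything else. This takes polynomial time and does not require knowing $T$. The unspiked case produces exactly $P_\theta$. The spiked case produces a null in $\mathcal P$, by (4) and Lemma 6.

A valid test whose power at $P_\theta$ exceeds $\alpha$ by some amount thus distinguishes the two cases with at least that advantage. Since $r\asymp s$, $d\asymp p$ and $N_1\asymp N$, Assumption 1 applies with $\eta/2$. The advantage is therefore $o(1)$.

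***Part (2).*** Pool the odd environments and the even environments separately, and compute the two empirical second-moment matrices of $(X,Y)$. Reject if every entry is within $c_3\theta/s$ of its expectation under $P_\theta$.

Suppose $N\theta^2\ge Cs^2\log p$. By (F3), under any $P\in\mathcal P$, all entries are within $c_3\theta/s$ of their own expectations with probability at least $1-\alpha$. Taking $P=P_\theta$ gives the power claim.

Now let $P\in\mathcal P$ have an invariant set $S\not\ni k$ with $|S|\le s$ and common value $\phi$. The equations $b^e(S,\phi)=0$ are affine in the second moments, so both pooled population matrices satisfy them.

If the test rejected on the concentration event, the submatrices indexed by $(X_S,Y)$ would be within $4c_3\theta$ of those of $P_\theta$ in operator norm. Under $P_\theta$ we would then have $\mathsf J(S,\phi)\le Cc_3^2\theta^2$. For small $c_3$, this contradicts Lemmas 2 and 8. The test is therefore valid. $\square$
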